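# A Sharp Tail Criterion for Nonmonotonic Resource-Induced Phase Transitions in Symmetric Log-Concave Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory that is noisy and costly to control is not always worth using. For a Gaussian environment and one linearly controlled memory variable, Tottori and Kobayashi showed that memory is abandoned when sensory noise is either small or large. This Letter determines how far that nonmonotonic behavior extends. We consider scalar Langevin environments with stationary density $e^{-U}$, where $U$ is smooth, even, and convex with $U''(0)>0$, observed through Gaussian noise of variance $E$. We allow nonlinear steady-state strategies, including periodic ones, with any finite number of memory variables. Memory is abandoned at large $E$ if and only if $\liminf_{x\to\infty}U(x)/(x\sqrt{\ln x})>0$. Otherwise, it is useful exactly when $E$ exceeds an explicit threshold that does not depend on $U$. For exponential tails of rate $\lambda$, the smallest useful memory has $\exp[(1/4+o(1))\lambda^2E]$ variables as $E\to\infty$. The memories we construct act only during rare excursions of the environment, and the savings we prove for them are extremely small.

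*Introduction.–* An organism can improve a noisy measurement by consulting its memory, but it must pay to write that memory and to protect it from intrinsic noise. Tottori and Kobayashi formulated this trade-off as an optimal control problem [2,3] and analyzed it for an Ornstein–Uhlenbeck environment [1]. One of their central results is a nonmonotonic phase transition: as sensory noise grows, memory first becomes useful and then becomes useless again. Human experiments show a similar pattern [4].

The analysis in Ref. [1] concerns a Gaussian environment, one memory variable, and linear control. Nonlinear control can win in linear-quadratic-Gaussian problems without perfect recall [5], so a linear calculation cannot establish that memory is useless. Moreover, the return to memoryless behavior was absent in a numerical study of target tracking, and this was attributed to the unbounded variance of the state [2]. It has therefore been unclear which environments force an organism to give up its memory.

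Information theory addresses a related static question. The contraction of information by Gaussian noise has been bounded for a given input law [6], and rare large inputs are known to escape this contraction [7]. Those bounds do not cover a memory that receives a continuous stream of observations and adapts to its own state.

In this Letter, we answer the question for symmetric log-concave Langevin environments. The dividing line is the tail $\exp(-c|x|\sqrt{\ln|x|})$, which lies between the Gaussian and exponential cases. For exponential tails, we also find the exact exponential growth rate of the required memory size.

*Model.–* The environmental state $x_t\in\mathbb R$, observation $y_t\in\mathbb R$, and memory $z_t\in\mathbb R^d$ obey

$$dx_t=-\tfrac D2U'(x_t)\,dt+\sqrt D\,d\omega_t,\qquad y_t\sim\mathcal N(x_t,E),\qquad dz_t=v(y_t,z_t)\,dt+\sqrt F\,d\xi_t. \tag{1}$$

Here $\omega$ and $\xi$ are independent standard Wiener processes. Throughout, $U$ is smooth, even, and convex, $U''(0)>0$, and $p=e^{-U}$ is a probability density. Reference [1] treats $d=1$ and $U=x^2/D+\text{const}$.

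As in Ref. [3], observation errors are independent at each instant. The memory therefore has drift $b(x,z)=\mathbb E\,v(x+\sqrt E\eta,z)$, where $\eta$ is standard normal. The objective is the steady-state cost

$$J=\mathbb E\big[Q(x-\hat x(y,z))^2+M|v(y,z)|^2\big]. \tag{2}$$

We admit all measurable strategies for which $\mathbb E|v(x+\sqrt E\eta,z)|^2$ is locally bounded and a steady state exists. If a strategy is periodic in $z$, the steady state is taken on the corresponding torus. This convention includes the memoryless strategy $v=0$, $\hat x=\mathbb E[x|y]$, whose memory diffuses freely.

We call memory *useful* if some admissible strategy has strictly smaller $J$ than the memoryless one. Let $d^*(E)$ be the least $d$ for which this happens. Resource availability enters through

$$\alpha:=Q/(MDF).$$

*Main Results.–* The first result classifies the environments.

**Theorem 1.** Let $U$ be as above and let $\alpha>0$.

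1. If $\alpha E^2\le1$, no memory of any size is useful.
2. If $\liminf_{x\to\infty}U(x)/(x\sqrt{\ln x})>0$, there is a constant $C$, depending only on $U$, such that no memory of any size is useful for $E\ge C(1+\alpha)$.
3. If this lower limit is zero, a memory of some finite size is useful whenever $\alpha E^2>1$.

At any fixed $E$, one memory variable is useful once $\alpha$ is large enough [see Sec. I in Supplemental Material]. For such $\alpha$, the transition in case 2 is therefore nonmonotonic. This case includes all potentials growing like $|x|^a$ with $a>1$. The Gaussian example shows that the order $E\propto\alpha$ cannot be improved in general.

In case 3, the memory phase is exactly

$$QE^2>MDF, \tag{3}$$

and there is no reverse transition. The second result measures the size of the memory that this requires.

**Theorem 2.** Suppose in addition that $U'(x)\to\lambda<\infty$ as $x\to\infty$. For every fixed $\alpha>0$,

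$$\lim_{E\to\infty}\frac{\ln d^*(E)}{E}=\frac{\lambda^2}{4}. \tag{4}$$

For example, take the logistic density $p(x)=1/[4\cosh^2(x/2)]$, for which $\lambda=1$. Every memory of fixed size is eventually abandoned, but a memory of $e^{E/4+o(E)}$ variables remains useful.

*Theoretical Analysis.–* We outline the mechanism here and give the proofs in the Supplemental Material. Replacing $t$ by $Dt/2$ and $z$ by $z\sqrt{D/F}$ makes both noise intensities equal to $2$. We use these units from now on. With $m(y)=\mathbb E[x|y]$, define the estimation gain and the control cost

$$\mathcal G:=\mathbb E\big(\mathbb E[x|y,z]-m(y)\big)^2,\qquad \mathcal C:=\tfrac14\mathbb E|v|^2 .$$

A control with its optimal estimator saves $MDF(\alpha\mathcal G-\mathcal C)$ relative to the memoryless strategy.

First, the memory must replace the information that the environment destroys. This gives $\mathcal G\le E^2\mathcal C$ and hence the low-noise boundary [Sec. II].

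Second, a noisy sensor cannot act on a rare state without also acting on nearby common states. Suppose that $U$ has slope $\lambda$ near $x$. The state $x-\ell$ is $e^{\lambda\ell}$ times as likely as $x$. The squared drift at $x$ is at most $e^{\ell^2/E}$ times the control power at $x-\ell$. Optimizing over $\ell$ shows that addressing the rare state carries an overhead

$$\max_\ell e^{\lambda\ell-\ell^2/E}=e^{\lambda^2E/4}. \tag{5}$$

Third, this overhead need only be paid once per excursion. In the tail, the memoryless estimator shrinks the observation by about $\lambda E$. A memory that has registered the excursion can undo this bias and gain $\alpha\lambda^2E^2$ per unit time. Maintaining the record costs about $\lambda^2$ per unit time, which explains Eq. (3).

An excursion to height $R$ lasts for a time of order $R/\lambda$. It repays Eq. (5) when $\ln R$ exceeds $\lambda^2E/4$ [Sec. V]. This is possible for every $E$ precisely when $\liminf U'(R)^2/\ln R=0$. Otherwise, no strategy recovers the overhead at large $E$ [Sec. III].

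Finally, the record must move into ever rarer memory states as the environment returns to common ones. A high-dimensional ball provides such states without control, because little of its volume lies deep inside. With $d$ variables, excursions higher than a constant times $dE^4$ contribute negligibly [Sec. IV]. Balancing this height against Eq. (5) gives Eq. (4).

*Discussion.–* The nonmonotonicity found in Ref. [1] survives nonlinear control, arbitrarily many memory variables, and a wide range of non-Gaussian environments. However, finite variance, exponential moments, and exponential relaxation do not together guarantee it. The logistic environment has all three properties.

Our results locate phase boundaries and do not imply a practically large advantage. For exponential tails, the saving we establish is doubly exponentially small in $E$. We also leave open the behavior at fixed $d$ when $U'$ is unbounded but falls under case 3, as well as environments that are not log-concave.

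---

# Supplemental Material

## I. Review of Previous Work

In this section, we recall the linear benchmark and state the standard results used below.

Let $\beta=E/D$ and $\delta=QD/MF$. In the closed-form objective of Ref. [1], set the feedback gain $\Phi_{zz}$ to $1$ and optimize the encoding gain. The resulting linear memory is useful when

$$\delta>\frac{(1+2\beta)(1+4\beta)(1+\sqrt{2+4\beta})^2}{4\beta^2}.$$

The right side is asymptotic to $8\beta$, so the Gaussian memory phase extends to $E$ of order $\alpha$.

For general $U$, the control $v=k(y-z)$ gives $\mathbb E(x-z)^2\to0$ as $k\to\infty$. Thus $\mathcal G>0$ for some finite $k$, and this memory is useful for large $\alpha$.

We use the following facts in the rescaled units.

**Hellinger distance.** Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $H$ is a metric. Its square is jointly convex and does not increase under Markov kernels. Also, $H^2\le\mathrm{KL}$ and $\|P-P'\|_1\le2H$.

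**Girsanov's theorem.** Consider two diffusions with the same initial law, noise $\sqrt2\,d\xi$, and locally bounded drifts $b,b'$. If the first does not explode, then

$$\mathrm{KL}(P\|P')\le\tfrac14\,\mathbb E_P\int|b-b'|^2dt. \tag{S1}$$

If the second explodes, it is sent to an extra absorbing point.

**The environment** [11,12]. The semigroup $\mathcal T_t$, with generator $\mathcal L=\partial_x^2-U'\partial_x$, is reversible and has a spectral gap $\gamma>0$. It satisfies $\mathrm{KL}(\mathcal T_t(x,\cdot)\|\mathcal T_t(x',\cdot))\le(x-x')^2/4t$.

Suppose that $Z$ is independent of the future of $x$ given $x_0$, and that the mutual information $I(x_0;Z)$ is finite. Let $r$ be the density of $(x_0,Z)$ relative to the product of its marginals. De Bruijn's identity and lower semicontinuity of Fisher information give

$$\mathcal F(x;Z):=\mathbb E(\partial_x\ln r)^2\le\liminf_{t\downarrow0}\frac{I(x_0;Z)-I(x_t;Z)}t. \tag{S2}$$

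The Poincaré inequality, applied to $\sqrt{r(\cdot,Z)}$, gives

$$\mathbb E\,H^2(P_{Z|x},P_Z)\le\mathcal F(x;Z)/2\gamma. \tag{S3}$$

**Transport inequality** [11,13]. Suppose that $(-\ln q)''\ge1/E$ and that $q$ and $fq$ are probability densities. The squared difference of their means is at most $E^2\int(f'^2/f)\,q$.

## II. Information Bounds on the Estimation Gain

In Secs. II–IV, we fix an admissible steady state with $\mathcal C<\infty$. Constants $C$ depend only on $U$. Let $P_x$ be the law of $z$ given $x$, let $\bar P$ be its marginal law, and set

$$\kappa(x,z)=\tfrac14\mathbb E|v(x+\sqrt E\eta,z)|^2,\qquad \bar h(x)=H^2(P_x,\bar P).$$

Then $\mathbb E\kappa=\mathcal C$ and $|b|^2\le4\kappa$.

### A. Low-Noise Boundary

We combine the power bound for a Gaussian channel with feedback [8] and the steady-state information balance [9]. Comparing the memory with free diffusion in Eq. (S1) gives $I(x_t;z_t|z_0)\le t\mathcal C$. By stationarity,

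$$I(x_0;z_0)=I(x_t;z_t)\le I(x_t;z_0)+t\mathcal C.$$

These quantities are finite because $I(x_t;z_0)\le I(x_t;x_0)\le\mathrm{Var}(x)/2t$. Equations (S2) and (S3) yield

$$\mathcal F(x;z)\le\mathcal C,\qquad \mathbb E\bar h\le\mathcal C/2\gamma. \tag{S4}$$

In particular, $x\mapsto P_x$ has a version that is continuous in $H$. We use this version.

Let $q_y$ be the posterior of $x$ given $y$. It satisfies $(-\ln q_y)''\ge1/E$. The posterior given $(y,z)$ is proportional to $f_x(z)q_y(x)$, where $f_x=dP_x/d\bar P$. Applying the transport inequality and averaging gives

$$\mathcal G\le E^2\mathcal F(x;z)\le E^2\mathcal C.$$

This proves Theorem 1(1).

### B. Reduction to Hellinger Distances

Let $x,x'$ be independent draws from $q_y$. Factoring $f_x-f_{x'}$ and using Cauchy–Schwarz, we obtain

$$\Big(\int(x-m(y))f_x\,q_y\Big)^2=\Big(\tfrac12\iint(x-x')(f_x-f_{x'})\,q_yq_y\Big)^2\le\int f_xq_y\iint(x-x')^2\big(\sqrt{f_x}-\sqrt{f_{x'}}\big)^2q_yq_y .$$

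Divide by $\int f_xq_y$ and integrate over $\bar P$ and the law of $y$. This gives $\mathcal G\le\mathbb E[(x-x')^2H^2(P_x,P_{x'})]$. Define

$$P_*=\int_0^1P_{x}\,dx,\qquad h(x)=H^2(P_x,P_*).$$

The triangle inequality and exchangeability give $\mathcal G\le4\mathbb E[(x-x')^2h(x)]$.

We next bound the weight for $E\ge1$. For any $a$, integration by parts gives $\mathbb E[(x'-a)\{U'(x')+(x'-y)/E\}\mid y]=1$. Since $U'$ is nondecreasing, Cauchy–Schwarz implies

$$\mathbb E[(x'-a)^2|y]\le2E+\{EU'(a)+a-y\}^2 .$$

Taking $a=x$ gives $\mathbb E[(x'-x)^2|x]\le3E+E^2U'(x)^2$.

For a bound uniform in $E$, let $c_1=U'(1)/2$. If $|y|\le c_1E$, then $q_y(x')\le Cp(x')e^{c_1|x'|}$, so $\mathbb E[x'^2|y]\le C$. Otherwise, taking $a=0$ gives $\mathbb E[x'^2|y]\le Cy^2$. Moreover,

$$\mathbb E[y^21_{|y|>c_1E}\,|\,x]\le4x^2+4E\,\mathbb E[\eta^21_{2|\eta|>c_1\sqrt E}]\le4x^2+C.$$

Consequently,

$$\mathcal G\le C\int p\,w\,h\,dx, \tag{S5}$$

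where $w=1+x^2$ in general, and we may take $w=\min(1+x^2,E^2)$ if $U'$ is bounded.

## III. Loss of Memory at High Noise

In this section, we bound Eq. (S5) by comparing each state with a more probable one.

### A. Comparison of Two States

Let $\chi(u)=e^{u^2/E}-1$. This is the $\chi^2$ divergence between two Gaussians of variance $E$ whose means differ by $u$. The Chapman–Robbins inequality [10], which follows from Cauchy–Schwarz, gives

$$\tfrac14|b(x,z)-b(x',z)|^2\le\chi(x-x')\,\kappa(x',z). \tag{S6}$$

Only the cost at $x'$ appears on the right.

**Lemma 1.** Let $\varpi(x,x')\ge0$ be measurable. Suppose that a nonincreasing Lipschitz function $g$ satisfies

$$\int\varpi(x,x')\frac{p(x)}{p(x')}(1+|x-x'|)^2\chi(x-x')\,dx\le g(|x'|)$$

for all $x'$. Then

$$\iint p(x)\varpi(x,x')H^2(P_x,P_{x'})\,dx\,dx'\le C\Big(g(0)+\int_0^\infty g\Big)\mathcal C.$$

*Proof.* By reversibility, the backward path $X'_s=x_{-s}$ given $x_0=x'$ is the same diffusion started at $x'$. Let $X_s$ start at $x$ and use the same noise. The difference $\Delta_s=X_s-X'_s$ solves

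$$\dot\Delta_s=U'(X'_s)-U'(X'_s+\Delta_s),$$

so $|\Delta_s|$ is nonincreasing.

Choose $r_0>0$ such that $U''$ is bounded away from zero on $[-2r_0,2r_0]$. Let $A_s$ be the time that $X'$ has spent in $[-r_0,r_0]$. While $X'$ is there, $|\Delta|$ decays at a relative rate of at least $1/[C(1+|\Delta_0|)]$. Thus $\Delta_s\to0$ almost surely. Since $\chi$ is convex in $u^2$,

$$\chi(\Delta_s)\le C\chi(\Delta_0)(1+|\Delta_0|)^2(1+A_s)^{-2}. \tag{S7}$$

Let $K_X$ be the transition kernel of the memory over $[-\tau,0]$ along the path $X$. For almost every $x$, we have $P_x=\mathbb E[P_{X_\tau}K_X]$. Convexity and Eqs. (S1) and (S6) give

$$H^2(P_x,P_{x'})\le2\mathbb EH^2(P_{X_\tau},P_{X'_\tau})+2\int_0^\tau\mathbb E[\chi(\Delta_s)\kappa(x_{-s},z_{-s})\mid x_0=x']\,ds.$$

The first term vanishes as $\tau\to\infty$, by tightness of $X'_\tau$ and continuity of $P_x$.

Insert Eq. (S7), integrate against $p(x)\varpi(x,x')$, and shift time by $s$. Since the environment evolves independently of the memory, the integral in the lemma is at most

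$$C\,\mathbb E\Big[\kappa(x_0,z_0)\;\mathbb E_{x_0}\!\int_0^\infty\frac{g(|x_s|)}{(1+A_s)^2}\,ds\Big].$$

Here $A_s$ now denotes the forward occupation time.

To bound the inner expectation, put

$$\varphi(x)=\frac1{U'(r_0)}\int_0^{|x|}g(r)\min(r/r_0,1)\,dr.$$

Then $0\le\varphi\le C\int g$ and $\mathcal L\varphi\le-g(|x|)+Cg(0)1_{|x|\le r_0}$. Itô's formula for $\varphi(x_s)(1+A_s)^{-2}$ bounds the inner expectation by $C\int g+Cg(0)$, uniformly in $x_0$. ∎

### B. Chaining toward the Origin

Convexity gives $\frac x2U'(\frac x2)\le U(x)-U(0)\le xU'(x)$. The tail condition in Theorem 1(2) is therefore equivalent to $\liminf U'(x)^2/\ln x>0$. We treat two cases together.

* **Light tails.** Here $U'(x)^2\ge a\ln x$ for large $x$, with $a>0$. Set $w=1+x^2$ and $R_*=\infty$.
* **Exponential tails.** Here $U'\to\lambda$ and $\ln d\le(\frac14-\varepsilon)\lambda^2E$ for a fixed $\varepsilon>0$. Set $w=\min(1+x^2,E^2)$, $\tau=dE^4$, and $R_*=C_0\tau$. Choose $C_0\ge1$, depending only on $U$, so that $\mathbb P(|x|>R_*)\le e^{-2\gamma\tau}$.

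We show that, once $E$ exceeds a constant depending only on $U$ and $\varepsilon$,

$$\mathcal N:=\int_{|x|\le R_*}p\,w\,h\,dx\le C\,\mathcal C/E. \tag{S8}$$

Fix a large constant $x_1$. For $|x|\le x_1$, let $I(x)=[0,1]$. For $x>x_1$, let $I(x)=[x-\ell-1,x-\ell]$, and reflect this interval for $x<-x_1$. The step length is

$$\ell=\begin{cases}11\sqrt{a^{-1}\ln|x|}&\text{for light tails},\\ 11\lambda^{-1}\ln|x|&\text{for exponential tails and }|x|\le E^2,\\ \lambda E/2&\text{for exponential tails and }|x|>E^2.\end{cases}$$

We apply Lemma 1 to $\varpi=w(x)1_{|x|\le R_*}1_{x'\in I(x)}$.

In the first two ranges, $p(x)/p(x')\le|x|^{-10}$ and $\chi(x-x')\le C|x|/E$. Together with $|x|\le x_1$, they contribute at most $C(1+|x'|)^{-5}/E$ to $g$.

In the third range, $p(x)/p(x')\le e^{-\lambda^2E/2+o(E)}$ and $\chi(x-x')\le e^{\lambda^2E/4+o(E)}$. For each $x'$, the relevant values of $x$ have total length at most one. This range contributes $e^{-\lambda^2E/4+o(E)}$ to $g$ on $[0,R_*]$, and hence $e^{-\varepsilon\lambda^2E+o(E)}$ to its integral.

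Thus the double integral in Lemma 1 is at most $C\mathcal C/E$.

Finally, convexity gives $h(x)\le\int_{I(x)}H^2(P_x,P_{x'})dx'$ for $|x|\le x_1$. Elsewhere,

$$h(x)\le2\int_{I(x)}\{H^2(P_x,P_{x'})+h(x')\}\,dx'.$$

For large $x_1$ and $E$, the same density ratios give $\int_{|x|>x_1}\varpi\,p(x)/p(x')\,dx\le1/4$. Since $w\ge1$, we obtain $\mathcal N\le C\mathcal C/E+\mathcal N/2$. The quantity $\mathcal N$ is finite because $h\le2$, so Eq. (S8) follows.

For light tails, Eqs. (S5) and (S8) give $\mathcal G\le C\mathcal C/E$ for every $d$. This proves Theorem 1(2).

## IV. Far Tail for a Memory of Limited Size

In this section, we continue with the exponential case and control the region $|x|>R_*$.

Set $\rho=E^3$. Let $G_t$ be the centered Gaussian density on $\mathbb R^d$ with covariance $2tI$. Let $k_0(u)\propto e^{-|u|/\rho}$ be a probability density, and define

$$k=k_0*G_\tau,\qquad\nu_x=P_x*k,\qquad\nu=\bar P*k,\qquad r(x,Z)=\nu_x(Z)/\nu(Z).$$

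On a torus, all kernels are periodized. We have $|\nabla\ln k|\le1/\rho$, so $\ln r$ is $2/\rho$-Lipschitz in $Z$.

The density $k_0$ is a mixture of the $G_t$, where $t$ is gamma distributed with shape $(d+1)/2$ and scale $\rho^2$. Stationarity and Eq. (S1) give $H^2(\bar P,\bar P*G_t)\le t\mathcal C$. Therefore,

$$H^2(\bar P,\bar P*k_0)\le d\rho^2\mathcal C,\qquad H^2(\bar P,\nu)\le(\tau+d\rho^2)\mathcal C. \tag{S9}$$

### A. Information in the Coarse-Grained Memory

Let $Z_t=z_t+\zeta$, where $\zeta\sim k$ is independent of the process. We prove

$$\mathbb P\big(r(x_0,Z_0)>4\big)\le C\mathcal C/\rho. \tag{S10}$$

Stationarity gives $I(x_0;Z_0)=\mathbb E\ln r(x_t,Z_t)$. Gibbs' inequality gives $I(x_t;Z_0)\ge\mathbb E\ln r(x_t,Z_0)$.

Condition on the environmental path and apply Itô's formula to $s\mapsto\ln r(x_t,Z_s)$. The first two derivatives in $Z$ are bounded and jointly continuous. Equation (S2) then yields

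$$\mathcal F(x;Z)\le\mathbb E[b\cdot\nabla\ln r+\nabla^2\ln r].$$

Since $\mathbb E[\nabla\ln r|Z]=0$, integration by parts gives $\mathbb E\nabla^2\ln r=-\mathbb E|\nabla\ln r|^2\le0$.

The vector $\nabla\ln r$ is the difference between the means of $\nabla\ln k(Z-z)$ under $P_{z|x,Z}$ and $P_{z|Z}$. Its norm is thus at most $(2/\rho)H(P_{z|x,Z},P_{z|Z})$.

The laws of $(z,Z)$ with and without conditioning on $x$ are at distance $\sqrt{\bar h(x)}$. Their $Z$-marginals are no farther apart. The triangle inequality gives $\mathbb E[H^2(P_{z|x,Z},P_{z|Z})|x]\le4\bar h(x)$.

It follows that $\mathbb E|\nabla\ln r|^2\le16\,\mathbb E\bar h/\rho^2$. Cauchy–Schwarz and Eq. (S4) give $\mathcal F(x;Z)\le C\mathcal C/\rho$. Equation (S10) follows from Eq. (S3), because $r\le4(\sqrt r-1)^2$ for $r\ge4$.

### B. Bound on Large Likelihood Ratios

Let $X$ denote the environmental path on $[-\tau,0]$. The conditional law of $z_0$ is $P_X=P_{x_{-\tau}}K_X$. Writing $f_X=dP_X/d\nu$, we prove

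$$\mathbb E\int(f_X-e^{\gamma\tau})_+\,d\nu\le C\mathcal C/\rho. \tag{S11}$$

Put $\tau_1=\gamma\tau/6$. We have $k_0(0)\ge(2d\rho)^{-d}$ and $k_0*G_1\ge e^{-\sqrt{2d}}k_0$. Since $d\ln(2d\rho)=O(dE)=o(\tau)$, for large $E$ it follows that

$$G_1\le e^{\tau_1}k_0*G_1,\qquad 4e^{4d}\le e^{\tau_1}.$$

Let $\mathcal E$ be the likelihood ratio of the memory path on $[-1,0]$ against free diffusion, given $X$ and the past. Consider the event

$$\Omega=\Big\{\int_{-\tau}^0|b|\,dt\le\rho\tau_1,\quad\mathcal E\le e^{\tau_1},\quad r(x_{-\tau},z_0)\le e^{3\tau_1}\Big\}.$$

The first condition fails with probability at most $C\mathcal C/\rho^2$, by Markov's inequality. The second fails with probability at most $\mathcal C/(\tau_1-1)$. This follows from Eq. (S1) and $t\ln t-t+1\ge(\tau_1-1)t\,1_{t>e^{\tau_1}}$.

For the third condition, let $z'_t=z_{-\tau}+\sqrt2(\xi_t-\xi_{-\tau})$, and draw $\zeta_0\sim k_0$ independently. The pair $(x_{-\tau},z'_0+\zeta_0)$ has the law of $(x_0,Z_0)$. Also, $|\zeta_0|\le2d\rho$ with probability at least $1/2$.

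If the first condition holds, the third fails, and $|\zeta_0|\le2d\rho$, then the Lipschitz bound gives

$$r(x_{-\tau},z'_0+\zeta_0)>e^{\tau_1-4d}\ge4.$$

Combining these estimates with Eq. (S10) gives $\mathbb P(\Omega^c)\le C\mathcal C/\rho$.

Given $X$, the density of $z_0$ restricted to the first two conditions is at most

$$e^{\tau_1}\mathbb E\big[1_{|z_{-1}-z'_{-1}|\le\rho\tau_1}G_1(z-z_{-1})\mid X\big]\le e^{3\tau_1}\mathbb E\big[(k_0*G_1)(z-z'_{-1})\mid X\big]=e^{3\tau_1}\nu_{x_{-\tau}}(z).$$

Restricted to $\Omega$, it is therefore at most $e^{6\tau_1}\nu=e^{\gamma\tau}\nu$. This proves Eq. (S11).

### C. Lower Bound on the Memory Size

We first show that an initially uninformed memory learns little in the far tail. Define $h_0(X)=H^2(\bar PK_X,\nu)$.

Given $|x_0|>R_*$, use the coupling of Lemma 1 with $x'=x_0-(\lambda E/2)\operatorname{sgn}x_0$. Write $P'=P_{X'_\tau}$ and compare successive terms in

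$$\bar PK_X,\quad P'K_X,\quad P'K_{X'},\quad P'*G_\tau,\quad\bar P*G_\tau,\quad\nu.$$

Integrate the five squared distances against $p(x')$ and over the paths. By Eqs. (S1), (S4), (S6), and (S9), the results are at most

$$C\mathcal C,\quad e^{\lambda^2E/4}\tau\mathcal C,\quad\tau\mathcal C,\quad C\mathcal C,\quad d\rho^2\mathcal C.$$

Since $p(x_0)/p(x')\le e^{-\lambda^2E/2+o(E)}$, we obtain

$$\mathbb E[h_0(X)1_{|x_0|>R_*}]\le e^{-\varepsilon\lambda^2E+o(E)}\mathcal C. \tag{S12}$$

We next include the information present at time $-\tau$. The triangle inequality gives $H^2(P_X,\nu)\le4\max\{h_0(X),\bar h(x_{-\tau})\}$. Let $S$ be the set of paths with $\bar h(x_{-\tau})\le h_0(X)$, and decompose

$$f_X-1=(f_X-1)1_S+\big(\min(f_X,e^{\gamma\tau})-1\big)1_{S^c}+(f_X-e^{\gamma\tau})_+1_{S^c}.$$

The convex function $\psi(t)=t^2/(2+|t|)$ is within constant factors of $(\sqrt{1+t}-1)^2$ for $t\ge-1$. It satisfies $\psi(3t)\le9\psi(t)$ and $\psi(t)\le\min(t^2,|t|)$. In particular, the squared $L^2(\nu)$ norm of the middle term is at most $Ce^{\gamma\tau}\bar h(x_{-\tau})$.

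Now average over $X$ given $x_0=x$. Use convexity of $\psi$ for the first term, Minkowski's inequality for the second, and the $L^1$ norm for the third. This gives

$$H^2(P_x,\nu)\le C\Big\{\mathbb E[h_0|x]+e^{\gamma\tau}\big(\mathcal T_\tau\sqrt{\bar h}\big)^2(x)+\mathbb E\Big[\int(f_X-e^{\gamma\tau})_+d\nu\,\Big|\,x\Big]\Big\}.$$

The spectral gap and the choice of $R_*$ imply

$$\big\|1_{|x|>R_*}\mathcal T_\tau\sqrt{\bar h}\big\|_{L^2(p)}\le2e^{-\gamma\tau}\sqrt{\mathbb E\bar h}.$$

Together with Eqs. (S4), (S11), and (S12), this yields $\int_{|x|>R_*}p\,H^2(P_x,\nu)\le C\mathcal C/E^3$.

We may replace $\nu$ by $P_*$ in this bound. Indeed, Eqs. (S4) and (S9) give $H^2(\nu,P_*)\le C(\tau+d\rho^2)\mathcal C$, while the region has probability at most $e^{-2\gamma\tau}$.

Since $w\le E^2$, Eqs. (S5) and (S8) now give $\mathcal G\le C\mathcal C/E$. For large $E$, no memory with $\ln d\le(\frac14-\varepsilon)\lambda^2E$ is therefore useful. This proves the lower bound in Theorem 2.

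## V. Construction of a Memory for Rare Excursions

In this section, we prove the following statement and deduce the remaining results from it.

**Lemma 2.** Fix $\alpha,\lambda_0,E_0>0$ with $\alpha E_0^2>1$, and fix $0<\theta<4$. There are $\varepsilon,C,R_0>0$ with the following property. Suppose that $R\ge R_0$, $\lambda\ge\lambda_0$, $E\ge E_0$, and

$$\lambda^2E\le\theta\ln R,\qquad(1-\varepsilon)\lambda\le U'\le\lambda\ \text{ on }[\varepsilon R/4,2R].$$

Then a memory with $d\le C\lambda R$ variables is useful.

We choose $\varepsilon\le1/10$ so small that

$$\theta(1+\varepsilon)^2/4\le1-\varepsilon,\qquad\alpha(1-4\varepsilon)E_0^2>(1+6\varepsilon)^2.$$

Asymptotic notation now refers to $R\to\infty$, uniformly in $\lambda$ and $E$. Constants may depend on $U$ and the fixed parameters. Note that $E=O(\ln R)$ and $\lambda\sqrt E=O(\sqrt{\ln R})$.

### A. Definition of the Strategy

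Let

$$L=4R/\varepsilon,\qquad d=2+\lceil(1+6\varepsilon)\lambda(L+R)\rceil,\qquad s=L-|z|.$$

Thus $s$ is the depth of the memory inside a ball of radius $L$. Set

$$\mu=(1+\varepsilon)\lambda,\qquad y_1=\mu E/2,\qquad B=e^{\mu^2E/8},\qquad b_*=(2+11\varepsilon)\lambda,$$

so that $B^2\le R^{1-\varepsilon}$. Define

$$\phi(t)=\begin{cases}0,&t\le y_1,\\ b_*B,&y_1<t\le y_1+\sqrt E,\\ b_*,&t>y_1+\sqrt E.\end{cases}$$

The strategy is *active* when $0<s<R/2$ and $y+s-R>y_1$. It then uses

$$v=-\phi(y+s-R)\,z/|z|,\qquad\hat x=m(y)+\lambda E.$$

Otherwise, it uses $v=0$ and $\hat x=m(y)$. An extreme observation thus pushes the memory inward, and a deeper memory lowers the threshold for further pushes.

Put $u=x+s-R$ and $\bar\phi(u)=\mathbb E\phi(u+\sqrt E\eta)$. With independent Wiener processes $W,W'$ of variance $2t$,

$$dx=-U'(x)dt+dW,\qquad ds=\{\bar\phi(u)1_{0<s<R/2}-a(s)\}dt+dW',\qquad a(s)=\frac{d-1}{L-s}.$$

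We have $a\ge(1+6\varepsilon)\lambda$ for $s\ge-R$, and $a\le(1+7\varepsilon)\lambda$ for $s\le R$. From $s\le-R$, the probability of ever returning to the ball is at most $[L/(L+R)]^{d-2}\le e^{-\lambda R}$.

Let $n=A\sqrt E$ for a large constant $A$, and let $N=(\ln R)^2$. Then

$$\bar\phi\le\varepsilon\lambda\ \ (u\le-n),\qquad\bar\phi\ge(2+10\varepsilon)\lambda\ \ (u\ge n),\qquad\bar\phi\le b_*+1\ \ (u\ge N). \tag{S13}$$

The first inequality follows from the Chernoff bound $\bar\phi\le b_*e^{\mu u/2}$. The third follows from the Gaussian tail bound.

For the second, choose $k>0$ with $b_*\mathbb P(\eta>-k)\ge(2+10\varepsilon)\lambda$, and take $A\ge2k+3$. The claim is immediate if $u\ge y_1+k\sqrt E$. Otherwise, put $t=y_1/\sqrt E\ge k+3$, so that $B=e^{t^2/2}$. The middle branch of $\phi$ corresponds to a unit interval on which $|\eta|\le t-2$. It contributes at least $b_*e^{2t-2}/\sqrt{2\pi}\ge b_*$.

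We next bound the saving. Activity implies $y>R/2$. Conditioning $q_y$ on $x\ge\varepsilon R/4$ increases its mean. On that half-line, its density ratio to $\mathcal N(y-(1-\varepsilon)\lambda E,E)$ is nonincreasing. Hence $m(y)\le y-(1-2\varepsilon)\lambda E$ whenever the strategy is active.

The saving per unit time is therefore at least $1_{0<s<R/2}\,j(u)$, where

$$j(u)=\mathbb E\Big[1_{u+\sqrt E\eta>y_1}\Big\{\alpha(1-4\varepsilon)\lambda^2E^2-2\alpha\lambda E^{3/2}\eta-\tfrac14\phi(u+\sqrt E\eta)^2\Big\}\Big].$$

This function is bounded. Both $\mathbb P(u+\sqrt E\eta>y_1)$ and $\mathbb E[\eta1_{u+\sqrt E\eta>y_1}]$ are at most $\min(1,e^{\mu u})$. For $u\ge N$, the branch $\phi=b_*$ applies except with probability smaller than any power of $R$. Thus there is a constant $j_0>0$ such that

$$j(u)\ge j_0\ \ (u\ge N),\qquad j(u)\ge-R^{1-\varepsilon+o(1)}\min(1,e^{\mu u})\ \ (u\in\mathbb R). \tag{S14}$$

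### B. A Successful Excursion

Losses occur only in $S=\{0\le s\le R/2,\ u\le N\}$. Call a state *safe* if $u\le-2n$ and $s\le R/2+N$.

Start from any point of $S$ with $u\ge-2n$. We show that, with probability at least $\pi_0=R^{-o(1)}$, the process reaches a safe state after spending at most $t_1=R^{o(1)}$ time in $S$.

Let $t_0=n/\lambda$. Require both $W$ and $W'$ to satisfy:

* (a) $|W_t-W_{t'}|\le\varepsilon\lambda(t-t')+N$ for $0\le t'\le t\le R/\lambda$;
* (b) $W_{t_0}\ge5n$;
* (c) $W_t-W_{t_0}\ge-\varepsilon\lambda(t-t_0)-n$ for $t\ge t_0$.

Conditions (b) and (c) are independent. Their probabilities are at least $e^{-C\lambda n}=R^{-o(1)}$ and $1-e^{-\varepsilon\lambda n}\ge1/2$. A union bound over integer starting times shows that (a) fails with probability at most $CR(e^{-N^2/64}+e^{-\varepsilon\lambda N/2})$. All conditions therefore hold together with probability $R^{-o(1)}$.

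Work on this event, and let $\sigma'$ be the first time that $x=R/2-4N$. Condition (a) gives $t_0<\sigma'<R/\lambda$. It also gives $x\le R+2N$ and $s\le R/2+N$ up to $\sigma'$. There are four stages.

1. By (b), $s_{t_0}\ge3n$ and $u_{t_0}\ge5n$.

2. Let $\sigma$ be the first time at or after $t_0$ with $s\ge R/2$. While $0<s<R/2$ and $u>n$, the drift of $s$ is at least $(1+3\varepsilon)\lambda$. Condition (c) therefore maintains $s_t\ge2n$ and $u_t\ge3n+\varepsilon\lambda(t-t_0)$ until $\sigma$. In particular, $\sigma<\sigma'$, and this stage spends at most $N/\varepsilon\lambda$ time in $S$.

3. After $\sigma$, and until $x\le R/2+3N$, we have $s\ge R/2-N$. Indeed, the drift of $s$ is at least $\lambda$ when $R/2-2N<s<R/2$, and (a) applies to each descent from $R/2$. Hence $u>N$, and no time is spent in $S$.

4. Once $x\le R/2+3N$, condition (a) forces $\sigma'$ to occur within time $10N/\lambda$. At that time $u\le-3N$, so the state is safe.

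This proves the claim with $t_1=(n+N/\varepsilon+10N)/\lambda$.

If $s_0=0$, the second stage is long. Equation (S13) and condition (a) give

$$R/2\le b_*Bt_1+(b_*+1+\varepsilon\lambda)\sigma+N.$$

Since $B\le\sqrt R$, we have $\sigma\ge R^{1-o(1)}$.

Now let $s_0=0$ and $x_0\sim p$. The event $x_0\in[R,R+1]$ has probability at least $e^{-\lambda}p(R)$. Consequently,

$$\mathbb E\int_0^\infty1_{0<s<R/2,\ u>N}\,dt\ge R^{1-o(1)}p(R). \tag{S15}$$

### C. Bound on the Losses

Define

$$\Lambda(x,s)=\mathbb E_{x,s}\int_0^\infty1_S\min(1,e^{\mu u})\,dt,\qquad\Lambda_*=\sup\Lambda.$$

The supremum is finite because the control is bounded and free diffusion in $d\ge3$ is transient. Consider

$$V(x,s)=e^{\mu(s-R)}\{e^{\mu\varepsilon R/2}+2\cosh(\mu x_+)\}.$$

It satisfies $e^{\mu u}\le V\le e^{\mu u}+3e^{\mu(s-R+\varepsilon R/2)}$.

The $x$-part of the generator applied to $V$ is at most $3\varepsilon\lambda\mu V$. For $x\ge\varepsilon R/4$, this follows from $U'\ge(1-\varepsilon)\lambda$. For smaller $x$, the constant term in braces dominates.

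Outside $S'=\{0\le s\le R/2,\ u\ge-n\}$, and for $s>-R$, the $s$-part is at most $-4\varepsilon\lambda\mu V$ by Eq. (S13). The full generator is thus at most $-\varepsilon\lambda\mu V$ there.

Stop the process when it reaches $S'$ or $s\le-R$. Since $V\ge e^{-\mu n}$ on $S'$, the supermartingale inequality gives

$$\Lambda\le CV+(e^{\mu n}V+e^{-\lambda R})\Lambda_*. \tag{S16}$$

At a safe state, $V\le e^{-\mu n}/4$, so $\Lambda\le C+\Lambda_*/2$.

From any other point of $S$, stop when the state becomes safe or the time spent in $S$ exceeds $t_1$. Section V B shows that $\Lambda\le t_1+C+(1-\pi_0/2)\Lambda_*$. By the strong Markov property, $\Lambda_*$ equals the supremum over $S$. Hence

$$\Lambda_*\le2(t_1+C)/\pi_0=R^{o(1)}.$$

Equation (S16) now gives $\Lambda(x,0)\le R^{o(1)}\{\min(1,e^{\mu(x-R)})+e^{-\lambda R}\}$. The bounds on $U'$ imply

$$\int\min(1,e^{\mu(x-R)})\,p\,dx\le\frac{p(R)}{\varepsilon\lambda}+\frac{p(R)}{(1-\varepsilon)\lambda},\qquad e^{-\lambda R}\le\frac{p(R)}{p(0)}.$$

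Combining these estimates with Eqs. (S14) and (S15), for $s_0=0$, $x_0\sim p$, and large $R$, we obtain

$$\Gamma:=\mathbb E\int_0^\infty1_{0<s<R/2}\,j(u)\,dt\ge p(R)\{R^{1-o(1)}-R^{1-\varepsilon+o(1)}\}>0. \tag{S17}$$

### D. Passage to a Steady State

Keep all parameters fixed and repeat the strategy with period $3L'$ in every coordinate, where $L'\to\infty$. Constants in this subsection may depend on everything except $L'$. The process is Feller, the torus is compact, and the environment has an invariant law. Therefore an ergodic steady state exists.

A *cycle* begins when the memory hits the ball and ends when $|z|$ next reaches $L'$. We disregard the initial cycle. The expected integral of $1_{0<s<R/2}\,j$ over a cycle depends only on its initial $x$ and is bounded uniformly in $x$ and $L'$. Its average under $p$ tends to $\Gamma$. It remains to show that cycles begin with $x$ nearly distributed as $p$.

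For small $c>0$, the function $Y=\cosh(cx)$ satisfies $\mathcal LY\le-c'Y+C$ with $c'>0$. For this nondegenerate diffusion, the drift condition implies [14]

$$\|q\mathcal T_t-p\|_Y\le Ce^{-\gamma't}\int Y\,dq$$

for some $\gamma'>0$ and every initial law $q$. Here $\|\cdot\|_Y$ is total variation weighted by $Y$.

A cycle has mean duration $O(L'^2)$, so it increases $\mathbb EY$ by at most $O(L'^2)$. Between cycles, the memory diffuses freely and must travel a distance of at least $L'-L$. Given the state at the end of a cycle, the waiting time $t_w$ is independent of the environment and satisfies $\mathbb Ee^{-\gamma't_w}=o(L'^{-2})$.

If $q_i$ is the law of $x$ at the start of cycle $i$, it follows that

$$\|q_{i+1}-p\|_Y\le o(L'^{-2})\{\|q_i-p\|_Y+CL'^2\}.$$

For large $L'$, the expected integral over each sufficiently late cycle is thus at least $\Gamma/2$. At fixed $L'$, cycle and waiting times have uniformly bounded second moments. The ergodic theorem therefore gives a strictly positive steady-state saving. This proves Lemma 2.

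### E. Completion of the Proofs

For Theorem 1(3), fix $E$ with $\alpha E^2>1$. Apply Lemma 2 with $E_0=E$, $\lambda_0=U'(1)$, and $\theta=1$.

By assumption, $U'(r)^2=o(\ln r)$ along a sequence $r\to\infty$. The interval $[\sqrt r,r]$ contains of order $\ln r$ consecutive blocks with endpoint ratio $8/\varepsilon$. Across all these blocks, $\ln U'$ increases by only $O(\ln\ln r)$. Some block $[\varepsilon R/4,2R]$ therefore has slope ratio at most $1/(1-\varepsilon)$. With $\lambda=U'(2R)$, we also have $\lambda^2E=o(\ln R)$. Lemma 2 supplies a useful memory, which completes Theorem 1.

For Theorem 2, fix any $0<\theta<4$, take $\lambda=\lim U'$, and set $R=e^{\lambda^2E/\theta}$. The hypotheses of Lemma 2 hold for large $E$, so

$$\ln d^*(E)\le\lambda^2E/\theta+O(1).$$

Letting $\theta\uparrow4$ and using the lower bound of Sec. IV C proves Eq. (4). ∎
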